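# Deterministic Sign Methods Need Exponentially Many Queries at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-SGD and its parameter-free variant ALIAS reach $\|\nabla f\|_1\le\varepsilon$ on smooth convex problems in about $\varepsilon^{-2}$ iterations. With full first-order information, $O(d\log(1/\varepsilon))$ queries suffice in dimension $d$. We determine how much of this improvement is available from gradient signs. Let $L_\infty$ be the smoothness constant, $\Delta$ a bound on the initial gap, and $\Lambda=\log_2(\sqrt{L_\infty\Delta}/\varepsilon)$. If $\Lambda\ge30d\log_2(256d)$, every deterministic method that observes only exact gradient signs needs at least $(\Lambda/(30d))^d$ queries. This holds even if it knows all problem constants and may query arbitrary points. Hence no such method has complexity polynomial in $d$ and $\log(1/\varepsilon)$. In each fixed dimension the deterministic complexity is $\Theta_d(\Lambda^d)$, so nested bisection is optimal up to a factor depending only on $d$.

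## 1 Introduction

Keeping one sign per gradient coordinate saves memory and communication. The basic method of this kind is Sign-SGD (Bernstein et al., 2018),
$$x^{t+1}=x^t-\gamma\,\mathrm{sign}(\nabla f(x^t)).$$
With exact gradients and a tuned stepsize, its average gradient norm falls below $\varepsilon$ after $O(L_\infty\Delta/\varepsilon^2)$ iterations. Medyakov et al. (2026) obtain the same dependence on $\varepsilon$, up to logarithms, for convex objectives without tuning. Their method, ALIAS, estimates $L_\infty$ and $\Delta$ as it runs.

For convex problems, this rate is far from the best possible at high accuracy. Cutting-plane methods depend only logarithmically on $1/\varepsilon$, and they tolerate gradients rounded to logarithmically many bits per coordinate. One might therefore hope that enough sign queries could replace a gradient, at a cost polynomial in the dimension.

We show that this is impossible for deterministic methods. Each additional coordinate multiplies the number of sign queries by a factor of order $\log(1/\varepsilon)$. Better estimates of $L_\infty$ and $\Delta$ cannot help, because the bound holds when both are known.

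## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Sign-based methods.** Karimireddy et al. (2019) give non-smooth and stochastic examples on which Sign-SGD fails. Tao et al. (2026) prove lower bounds for the Sign-SGD iteration under $\ell_\infty$-smoothness. These results concern a particular update rule. The closest result for arbitrary methods is due to Anikin et al. (2026, Theorem 2.10). They show that a deterministic method cannot shrink the distance to the minimizer by more than $2^k$ with $k$ sign-vector queries. This gives a lower bound of order $\log(1/\varepsilon)$.

• **Oracle complexity.** Lower bounds for the full first-order oracle (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015) also apply to signs. They cannot exceed the $O(d\log(1/\varepsilon))$ cost of the center-of-gravity method. Basu et al. (2025) study one-bit oracles that return a chosen bit of the gradient, or the sign of its inner product with a chosen vector. There the complexity is quadratic in $d$, up to logarithms. We know of no earlier super-polynomial lower bound for gradient signs of smooth convex functions.

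• **Nested bisection.** Recursive dichotomy with complexity $O_d(\log^d(1/\varepsilon))$ is a known approach to low-dimensional convex problems (see Gladin et al., 2023). The same recursion finds Tarski fixed points (Dang et al., 2011). For that problem it is optimal in dimension two (Etessami et al., 2020), but not in dimension three (Fearnley et al., 2022).

• **Borrowed tools.** We use the resisting oracle of Nemirovski & Yudin (1983), smoothing by infimal convolution as in Guzmán & Nemirovski (2015), and decomposition into sign-compatible elementary vectors (Rockafellar, 1969). Minimization over a small box, our intermediate oracle, is an $\ell_\infty$ analogue of the ball oracle of Carmon et al. (2020).

### 2.2 Contributions

• **Exponential lower bound.** Deterministic methods that see only signs need $(\Lambda/(30d))^d$ queries once $\Lambda\ge30d\log_2(256d)$.

• **Tight order in each fixed dimension.** Their complexity is $\Theta_d(\Lambda^d)$. The upper bound is nested bisection, and we include a proof that signs alone suffice to run it.

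• **A reduction for exact signs.** A method can locate a zero of a partial derivative to any precision, so signs can expose arbitrarily small changes in $f$. We construct smooth convex functions whose signs are unaffected by later changes that preserve a sharp minimizer over a box around the query.

## 3 Complexity Analysis

• **Notation.** The sign acts coordinate-wise, with $\mathrm{sign}(0)=0$. We write $B(x,r)=\{y:\|y-x\|_\infty\le r\}$, $s_+=\max\{s,0\}$ and $v_{>j}=(v_{j+1},\dots,v_d)$. The vector $v_{\ge j}$ is defined likewise. The starting point is $0$.

• **Assumptions.** The function class is that of Medyakov et al. (2026).

**Assumption 3.1.** For all $x,y\in\mathbb R^d$, $\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$.

**Assumption 3.2.** The function $f$ is convex.

**Assumption 3.3.** The minimum $f^*$ is attained, and $f(0)-f^*\le\Delta$.

**Assumption 3.4.** The only access to $f$ is the oracle $x\mapsto\mathrm{sign}(\nabla f(x))$.

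A *sign method* is a deterministic algorithm under Assumption 3.4. It knows $d,L_\infty,\Delta,\varepsilon$, queries arbitrary points adaptively, and returns an arbitrary point $\hat x$. Its memory and computation are unrestricted.

Let $T_d(\Lambda)$ be the least number of queries with which a sign method guarantees $\|\nabla f(\hat x)\|_1\le\varepsilon$ under Assumptions 3.1–3.3. By rescaling, it depends on $L_\infty,\Delta,\varepsilon$ only through $\Lambda=\log_2(\sqrt{L_\infty\Delta}/\varepsilon)$.

### 3.1 Lower bound

**Theorem 3.5.** *Let $d,k\ge1$ be integers with $\Lambda\ge15d(k+\log_2d+7)$. For every sign method there is an $f$ satisfying Assumptions 3.1–3.3 such that $\|\nabla f\|_1>\varepsilon$ at each of the first $(k+1)^d-1$ points the method queries or returns. Consequently,*
$$T_d(\Lambda)\ge\Big(\frac{\Lambda}{30d}\Big)^d\qquad\text{whenever }\Lambda\ge30d\log_2(256d).$$

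**Remark 3.6.** At $\Lambda=30d\log_2(256d)$, the bound is at least $8^d$. The full first-order oracle needs only $O(d^2\log(2d))$ queries at this accuracy.

**Remark 3.7.** Adding unused coordinates shows that $T_d$ is nondecreasing in $d$. Let $\Lambda\ge600$ and $d_0=\lfloor\Lambda/(60\log_2\Lambda)\rfloor$. Applying the theorem in dimension $d_0$ gives, for every $d\ge d_0$,
$$T_d(\Lambda)\ge(2\log_2\Lambda)^{d_0}=\Big(\frac{L_\infty\Delta}{\varepsilon^2}\Big)^{\Omega(\log\log\Lambda/\log\Lambda)}.$$

**Discussion of the results.** Every queried point has a large gradient. The bound therefore applies to the best iterate and to the averaged criterion used for ALIAS. It also applies to function values at accuracy $\varepsilon^2/(2L_\infty)$, since $f(x)-f^*\ge\|\nabla f(x)\|_1^2/(2L_\infty)$.

The model includes Sign-SGD with any preset schedule, stepsizes adapted from past signs as in Rprop (Riedmiller & Braun, 1993), and majority vote among workers holding the same objective. It does not include ALIAS itself, whose stepsize reads gradient magnitudes. The theorem shows that some information beyond signs is necessary for any deterministic method with complexity polynomial in $d$ and $\Lambda$.

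The proof, in Appendix A, has three steps.

1. We build a convex function with $d$ nested valleys. An adversary moves the valley floors so that progress at one level costs $k+1$ visits to the preceding level.
2. We orient the valleys by a Vandermonde matrix. Later moves then leave the minimizer over a box around each earlier query unchanged.
3. We smooth the successive functions using penalties with growing flat zones, and add the results. This preserves every earlier sign exactly.

### 3.2 A matching method in fixed dimension

> **Algorithm 1: Nested bisection**
>
> **Input:** radius $R>0$ and integer $n\ge6$. Put $n_j=2^{d-j}n$.
>
> $\mathrm{Solve}_0(x)$: query $x$, and return it with its sign vector.
>
> $\mathrm{Solve}_j(x_{>j})$: start from $[-R,R]$ and repeat $n_j$ times:
> 1. Call $\mathrm{Solve}_{j-1}(s,x_{>j})$, where $s$ is the midpoint of the current interval.
> 2. Keep the left half if the $j$-th returned sign is nonnegative, and the right half otherwise.
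>
> Then return the result of the last call.
>
> **Output:** the point returned by $\mathrm{Solve}_d$.

**Theorem 3.8.** *Suppose Assumptions 3.1–3.4 hold and $R\ge\sqrt{2\Delta/L_\infty}$. Algorithm 1 makes $2^{d(d-1)/2}n^d$ queries and returns $\hat x$ with*
$$\|\nabla f(\hat x)\|_1\le\frac\Delta R+12L_\infty R\,2^{-n/2}.$$
*In particular, $T_d(\Lambda)\le2^{d(d-1)/2}(4\Lambda+13)^d$ for $\Lambda\ge0$.*

**Remark 3.9.** The choice $R=2^{n/4}$ uses no problem constants. Applying the theorem with smoothness bound $\max\{L_\infty,\Delta\}$ gives $\|\nabla f(\hat x)\|_1\le13\max\{L_\infty,\Delta\}\,2^{-n/4}$.

**Discussion of the results.** The two theorems give $T_d(\Lambda)=\Theta_d(\Lambda^d)$ as $\Lambda\to\infty$. In fixed dimension, the $\varepsilon^{-2}$ rate can thus be improved to $\log^d(1/\varepsilon)$, even without tuning. No deterministic use of signs improves it further.

## 4 Conclusion

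At high accuracy, gradient signs are exponentially weaker than gradients for deterministic convex minimization. We have not treated randomized methods. The factors depending on $d$ in our two bounds do not match. We also leave open whether the exponent in Remark 3.7 can be made constant in dimension polylogarithmic in $1/\varepsilon$.

## Appendix A: Proofs for the Lower Bound

Fix $d,k\ge1$ and set
$$\Gamma=2000\,dk\,4^k,\quad g_j=d\,\Gamma^j\ \ (0\le j\le d),\quad\theta=\frac1{100d^2\Gamma},\quad H=\Big(\frac2\theta\Big)^d,\quad N=(k+1)^d-1.$$
Note that $N\le H$. Put $\nu_i=i\theta$, and let $V$ be the $d\times d$ matrix with entries $V_{ji}=\nu_i^{\,j-1}$. For a direction $z\in\mathbb R^d$, write
$$m=Vz,\qquad\|z\|_\sharp=\sum_{j=1}^dg_j|m_j|.$$

### A.1 Nested valleys

**Lemma A.1.**

(a) $\|Vz\|_1\le2d\|z\|_\infty$ *and* $H^{-1}\|z\|_\infty\le\|z\|_\sharp\le\frac H2\|z\|_\infty$.

(b) *If $z$ has at most $s$ nonzero entries, then* $\sum_{l>s}g_l|m_l|\le\|z\|_\sharp/99$.

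*Proof.* (a) Since $\nu_i\le1/2$, each column of $V$ sums to at most $2$. This gives the first bound, and also the last one because $2dg_d\le H/2$.

The rows of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{i'\ne i}(u-\nu_{i'})/(\nu_i-\nu_{i'})$. Each has $\ell_1$-norm at most $(2/\theta)^{d-1}$. Hence $\|z\|_\infty\le H\|m\|_\infty\le H\|z\|_\sharp$.

(b) Let $S$ contain the support of $z$, with $|S|=s$. Write $\prod_{i\in S}(u-\nu_i)=u^s+\sum_{r=1}^sc_ru^{s-r}$. Then $|c_r|\le(\sum_i\nu_i)^r\le(100\Gamma)^{-r}$.

This polynomial vanishes at $\nu_i$ for $i\in S$, so $m_l=-\sum_rc_rm_{l-r}$ for $l>s$. Thus $g_l|m_l|\le\sum_r100^{-r}g_{l-r}|m_{l-r}|$. Summing over $l>s$ proves the claim. ∎

Call a collection of $C^2$ functions $\psi_j:\mathbb R^{d-j}\to\mathbb R$, $1\le j\le d$, *admissible* if, everywhere,
$$|\psi_j|\le\frac{g_j}{300d},\qquad\|\nabla\psi_j\|_2\le\frac1{150d},\qquad\|\nabla^2\psi_j\|_{\rm op}\le\frac1{50dg_j}.\tag{1}$$
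The function $\psi_d$ is a constant. For $x\in\mathbb R^d$, define
$$w=Vx,\qquad v_j=g_j\tanh(w_j/g_j),\qquad r_j(x)=w_j-\psi_j(v_{>j}),$$
$$P(x)=\sum_{j=1}^dg_j|r_j(x)|+\chi(w),\qquad\chi(w)=\frac18\sum_{j=1}^dg_j^2\log\cosh(w_j/g_j).$$
The set $\{r_j=0\}$ is the floor of the $j$-th valley.

At a point $y$, put $\zeta_l(z)=\langle\nabla r_l(y),z\rangle$. The directional derivative of $P$ is
$$P'(y;z)=\sum_{l:\,r_l(y)=0}g_l|\zeta_l|+\sum_{l:\,r_l(y)\ne0}g_l\,\mathrm{sign}(r_l(y))\,\zeta_l+\frac18\sum_lv_lm_l.\tag{2}$$
We have $|\zeta_l-m_l|\le\sum_{l'>l}|m_{l'}|$ and $|v_l|\le g_l$. Therefore
$$\sum_lg_l|\zeta_l-m_l|\le\frac{\|z\|_\sharp}{\Gamma-1}\le\frac{\|z\|_\sharp}{100},\qquad\Big|\frac18\sum_lv_lm_l\Big|\le\frac{\|z\|_\sharp}8.\tag{3}$$

**Lemma A.2.** *For an admissible collection, $P$ is convex, nonnegative, coercive and $H$-Lipschitz in $\|\cdot\|_\infty$, and $P(0)\le H^2/2$. If $r_j(y)\ne0$ for some $j$, then every $p\in\partial P(y)$ satisfies $\|p\|_1\ge1/(2H)$.*

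*Proof.* For convexity, work in the variable $w$. Write $v_l'=dv_l/dw_l$, so that $0<v_l'\le1$ and $|v_l''|\le2v_l'/g_l$. The second derivative of $\chi$ in a direction $h$ is $\frac18\sum_lv_l'h_l^2$. By (1), that of $g_jr_j$ is at most
$$\Big(\frac1{50d}+\frac2{150d}\Big)\sum_{l>j}v_l'h_l^2\le\frac1{8d}\sum_lv_l'h_l^2$$
in absolute value. Both functions $\pm g_jr_j+\chi/d$ are therefore convex, and so is their maximum. Summing over $j$ shows that $P$ is convex.

Nonnegativity and coercivity follow from $P\ge\chi(Vx)$. By (2), (3) and Lemma A.1(a), $|P'(y;z)|\le2\|z\|_\sharp\le H\|z\|_\infty$. Also $P(0)\le g_d^2/300\le H^2/2$.

For the last claim, choose $z$ with $m_j=-\mathrm{sign}(r_j(y))$ and $m_l=0$ for $l\ne j$. Then $\|z\|_\sharp=g_j$, so (2) and (3) give $\langle p,z\rangle\le P'(y;z)\le-g_j/2$. Since $\|z\|_\infty\le Hg_j$, the bound follows. ∎

### A.2 Moving the valley floors

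Let $\beta(u)=(1-\|u\|_2^2)_+^3$. In every dimension, this is a $C^2$ function with $0\le\beta\le\beta(0)=1$, $\|\nabla\beta\|_2\le2$ and $\|\nabla^2\beta\|_{\rm op}\le6$. Put
$$a_{j,n}=\frac{g_j4^{-n}}{100d},\qquad\mathrm{dist}_j(x,x')=\|v_{>j}(x)-v_{>j}(x')\|_2.$$

The adversary starts with all $\psi_j=0$ and with empty lists $Q_1,\dots,Q_d$. Each new query enters $Q_1$, and repeated queries count separately. When a query $q$ enters $Q_j$, it is processed as follows.

1. Its *generation* $n$ at level $j$ is one plus the largest level-$j$ generation among earlier $q'\in Q_j$ with $\mathrm{dist}_j(q,q')\le2g_j$. If there is no such $q'$, then $n=1$.
2. If $n\le k$, choose $\sigma\in\{\pm1\}$ with $\sigma r_j(q)\ge0$. Add the bump $-\sigma a_{j,n}\,\beta\big((\,\cdot-v_{>j}(q))/g_j\big)$ to $\psi_j$, and stop.
3. If $n>k$ and some $q'\in Q_{j+1}$ has $\mathrm{dist}_j(q,q')\le4kg_j$, stop. Otherwise $q$ enters $Q_{j+1}$.

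Let $r_j^t$ and $P_t$ denote the functions after the query $x^t$ has been processed.

**Lemma A.3.** *For any queries $x^1,\dots,x^N$, step 3 never occurs at level $d$, and the collection stays admissible. For each $t$ there are a level $J$ and a sign $\sigma$ such that, for all $s\ge t$ and all $y\in B(x^t,2)$,*
$$r_j^s(y)=r_j^t(y)\quad(j<J),\qquad\sigma r_J^s(y)>0.\tag{4}$$

*Proof.* **Counting.** A member of $Q_j$ of generation $n>1$ is within $\mathrm{dist}_j$-distance $2g_j$ of a member of generation $n-1$. Each member of $Q_{j+1}$ therefore has at least $k+1$ members of $Q_j$, itself included, within distance $2kg_j$.

Distinct members of $Q_{j+1}$ are more than $4kg_j$ apart, so these groups are disjoint. Hence $|Q_{j+1}|\le|Q_j|/(k+1)$. As $|Q_1|<(k+1)^d$, we get $|Q_d|\le k$, and step 3 does not occur at level $d$.

**Admissibility.** Two bumps of the same level and generation have centers more than $2g_j$ apart, so their supports are disjoint. Since $\sum_{n\ge1}a_{j,n}=g_j/(300d)$, the bounds on $\beta$ give (1).

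**Representatives.** Put $q_1=x^t$. If $q_j\in Q_j$ has generation above $k$, let $q_{j+1}\in Q_{j+1}$ be the point found for it in step 3, or $q_j$ itself if it entered $Q_{j+1}$. Let $J$ be the first level at which $q_J$ has generation $n\le k$. All these points have been processed by time $t$.

For $y\in B(x^t,2)$ and $j\le J$, we claim that
$$\|v_{\ge j}(y)-v_{\ge j}(q_j)\|_2\le\rho_j:=5kg_{j-1}=\frac{a_{j,k}}4\le g_j.\tag{5}$$
For $j=1$, Lemma A.1(a) bounds the left side by $4d\le5kg_0$. The induction step is $\rho_j+4kg_j\le5kg_j$.

**Levels $j<J$.** Any later member of $Q_j$ within distance $2g_j$ of $q_j$ has generation above $k$ and adds no bump. Bumps centered farther away vanish within distance $g_j$ of $q_j$. By (5), $r_j$ never changes on $B(x^t,2)$ after time $t$.

**Level $J$.** Put $a=a_{J,n}$, and let $\sigma$ be the sign chosen for $q_J$. By symmetry, take $\sigma=1$. Just after its bump is added, $r_J(q_J)\ge a$. Later bumps that are nonzero at $q_J$ have distinct generations above $n$, so their heights sum to at most $a/3$. Thus $r_J^s(q_J)\ge2a/3$ for all $s\ge t$.

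Let $c=\psi_J(v_{>J}(q_J))$ at time $s$, and suppose $r_J^s(y)\le0$. By (1) and (5),
$$w_J(y)\le c+a/4,\qquad w_J(q_J)\ge c+2a/3.$$
Both right-hand sides lie in $[-g_J/100,\,g_J/100]$, where $v_J'\ge0.99$. It follows that $v_J(q_J)-v_J(y)\ge0.99\cdot5a/12>a/4\ge\rho_J$. This contradicts (5). ∎

### A.3 Minimizers over a box do not move

**Lemma A.4.** *Let $y^t$ minimize $P_t$ over $B(x^t,1)$. For all $s\ge t$ and $y\in B(x^t,1)$,*
$$P_s(y)\ge P_s(y^t)+\frac{\|y-y^t\|_\infty}{4H}.$$

*Proof.* Let $j$ be the first index with $r_j^t(y^t)\ne0$, and let $\sigma$ be the sign of this number. By (4), such a $j$ exists and $j\le J$. It also follows that $r_j^s(y^t)$ has sign $\sigma$, and that $r_l^s=r_l^t$ near $y^t$ for $l<j$. In particular, $P_t$ and $P_s$ share the linear forms $\zeta_1,\dots,\zeta_{j-1}$ at $y^t$. Define
$$M(z)=\sum_{l<j}g_l|\zeta_l(z)|+\sigma g_jm_j.$$

Let $D(z)$ be expression (2) for $P_s'(y^t;z)$, with the absolute-value terms of index $l>j$ deleted. Then $D(z)\le P_s'(y^t;z)$. If $z$ has at most $j$ nonzero entries, (3) and Lemma A.1(b) give
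$$\max\big\{|P_t'(y^t;z)-M(z)|,\ |D(z)-M(z)|\big\}\le\Big(\frac18+\frac1{100}+\frac1{99}\Big)\|z\|_\sharp\le\frac{\|z\|_\sharp}4.\tag{6}$$

Put $\bar z=y-y^t$. For $l<j$, choose $\epsilon_l\in\{\pm1\}$ with $\epsilon_l\zeta_l(\bar z)\ge0$. Consider the pointed polyhedral cone
$$C=\big\{z:\ z_i=0\text{ if }\bar z_i=0,\quad z_i\bar z_i\ge0\text{ otherwise},\quad\epsilon_l\zeta_l(z)\ge0\text{ for }l<j\big\}.$$
It contains $\bar z$, its elements are feasible directions for the box at $y^t$, and $D$ is linear on it.

An extreme ray $z$ of $C$ has $d-1$ linearly independent active constraints. At most $j-1$ of them have the form $\zeta_l=0$, and the rest set coordinates to zero. There are therefore two cases.

*Case 1: $z$ has at most $j-1$ nonzero entries.* Lemma A.1(b) gives $\sum_{l\ge j}g_l|m_l|\le\|z\|_\sharp/99$. By (3),
$$M(z)\ge\Big(1-\frac2{99}-\frac1{100}\Big)\|z\|_\sharp.$$

*Case 2: $z$ has exactly $j$ nonzero entries, and $\zeta_l(z)=0$ for all $l<j$.* By (3), $\sum_{l<j}g_l|m_l|\le\|z\|_\sharp/100$. Lemma A.1(b) then gives
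$$|M(z)|=g_j|m_j|\ge\Big(1-\frac1{99}-\frac1{100}\Big)\|z\|_\sharp.$$

In both cases $|M(z)|\ge\|z\|_\sharp/2$. Optimality of $y^t$ gives $P_t'(y^t;z)\ge0$, so (6) forces $M(z)\ge\|z\|_\sharp/2$. Applying (6) again, $D(z)\ge\|z\|_\sharp/4$ on every extreme ray.

Write $\bar z$ as a sum of vectors on extreme rays. Linearity of $D$ on $C$ and the triangle inequality give $D(\bar z)\ge\|\bar z\|_\sharp/4$. By convexity and Lemma A.1(a),
$$P_s(y)-P_s(y^t)\ge D(\bar z)\ge\frac{\|\bar z\|_\infty}{4H}.\qquad∎$$

### A.4 From box minimizers to exact signs

Set
$$K=40H^3N,\qquad\kappa=\frac1{16dHN},\qquad\eta=\frac\kappa{8HN}.$$
For $1\le t\le N$, define
$$\omega_t(u)=\frac K2(|u|-1)_+^2+\frac\kappa2\Big(|u|-\frac tN\Big)_+^2,\qquad E_t(x)=\min_y\Big\{P_t(y)+\sum_i\omega_t(x_i-y_i)\Big\}.$$
The first penalty keeps $y$ close to $B(x,1)$. The second is flat on an interval that grows with $t$.

We use the standard properties of infimal convolution with a smooth convex function. The function $E_t$ is convex, and its gradient is $(K+\kappa)$-Lipschitz in the Euclidean norm. For any minimizer $y$ in its definition,
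$$\nabla E_t(x)=\big(\omega_t'(x_i-y_i)\big)_{i=1}^d\in\partial P_t(y).\tag{7}$$
Since $P_t$ is $H$-Lipschitz, (7) implies
$$\|\nabla E_t(x)\|_1\le H,\qquad\|x-y\|_\infty\le1+H/K\le2.\tag{8}$$

Finally, put
$$f_t=\sum_{s=1}^t\eta^{\,t-s}E_s,\qquad f=f_N.$$
The function $f_t$ depends only on $x^1,\dots,x^t$.

**Lemma A.5.** *For every $t\le N$,*
$$\mathrm{sign}(\nabla f(x^t))=\mathrm{sign}(\nabla f_t(x^t))\qquad\text{and}\qquad\|\nabla f(x^t)\|_1\ge\frac1{4H}.$$
*Moreover, $f$ satisfies Assumptions 3.1–3.3 with $L_\infty=H^5$ and $\Delta=H^2$.*

*Proof.* **The minimizers stay close.** Fix $t$. For $s\ge t$, let $\hat y^s$ attain the minimum in $E_s(x^t)$, and let $\bar y^s$ be its projection onto $B(x^t,1)$. By (8), $\|\hat y^s-\bar y^s\|_\infty\le H/K$.

Comparing $\hat y^s$ with the point $y^t$ of Lemma A.4 gives $P_s(\hat y^s)\le P_s(y^t)+\kappa d/2$. Hence $P_s(\bar y^s)\le P_s(y^t)+\kappa d/2+H^2/K$. By Lemma A.4,
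$$\|\hat y^s-y^t\|_\infty\le4H\Big(\frac{\kappa d}2+\frac{H^2}K\Big)+\frac HK\le\frac1{4N}.$$
Thus the vectors $e^s=x^t-\hat y^s$ satisfy $\|e^s-e^t\|_\infty\le1/(2N)$.

**The signs agree.** Suppose $\partial_iE_s(x^t)>0$ for some $s>t$. By (7), $e_i^s>s/N\ge(t+1)/N$. Then $e_i^t>t/N+1/(2N)$, so $\partial_iE_t(x^t)\ge\kappa/(2N)$. Bounding the earlier terms by (8),
$$\partial_if_t(x^t)\ge\frac\kappa{2N}-2\eta H=\frac\kappa{4N}>0.$$
The same argument applies with the signs reversed.

Now $f=\eta^{N-t}f_t+\sum_{s>t}\eta^{N-s}E_s$. Each nonzero later term $\partial_iE_s(x^t)$ has the sign of $\partial_if_t(x^t)$, and all of them vanish if $\partial_if_t(x^t)=0$. This proves the equality of signs.

**The gradient is large.** By (7) and (8), $\nabla E_N(x^t)$ is a subgradient of $P_N$ at a point of $B(x^t,2)$. By (4) and Lemma A.2, its $\ell_1$-norm is at least $1/(2H)$. The other terms of $\nabla f$ contribute at most $2\eta H\le1/(4H)$.

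**The function is in the class.** It is convex and nonnegative. It is also coercive, because $E_N(x)\ge\min_{B(x,2)}P_N$, so its minimum is attained. The weights $\eta^{N-s}$ sum to at most $2$. Hence $f(0)\le2\max_sP_s(0)\le H^2$, and the $\ell_\infty$-smoothness constant is at most $2d(K+\kappa)\le82dH^4\le H^5$. ∎

### A.5 Proof of Theorem 3.5

First take $L_\infty=H^5$ and $\Delta=H^2$. When the method submits $x^t$, process it as in Section A.2 and answer $\mathrm{sign}(\nabla f_t(x^t))$. Treat the output as one more query. If the method stops early, repeat its last point until there are $N$ points.

By Lemma A.5, all answers are the true signs of the single function $f$. The method is deterministic, so it produces the same points when run on $f$. Each has gradient norm at least $1/(4H)$.

For general parameters, apply this argument in the variable $x/b$, where $b^2=\Delta H^3/L_\infty$, and use the function $\Delta H^{-2}f(x/b)$. It satisfies Assumptions 3.1–3.3. Its gradient norm at all $N$ points is at least
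$$\frac{\sqrt{L_\infty\Delta}}{4H^{9/2}}>\frac{\sqrt{L_\infty\Delta}}{H^5}.$$
Since $H\le(2^{19}d^38^k)^d$, we have $\log_2H^5\le15d(k+\log_2d+7)\le\Lambda$. The gradient norms therefore exceed $\varepsilon$, which proves the first claim.

It follows that $T_d(\Lambda)\ge(k+1)^d-1\ge k^d$. If $\Lambda\ge30d\log_2(256d)$, then $k=\lfloor\Lambda/(30d)\rfloor+1$ satisfies the hypothesis of the theorem. This gives the second claim. ∎

## Appendix B: Proof of Theorem 3.8

Write $L=L_\infty$. Assumptions 3.1 and 3.2 imply (Nesterov, 2018, Theorem 2.1.5)
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_1^2.$$
So if $y$ minimizes $f$ over a convex set containing $x$, then
$$\|\nabla f(x)-\nabla f(y)\|_1^2\le2L\,(f(x)-f(y)).\tag{9}$$
In particular $\|\nabla f(0)\|_1\le\sqrt{2L\Delta}\le LR$. Hence $\|\nabla f\|_1\le2LR$ on $X=[-R,R]^d$.

**Accuracy of the recursion.** Put $\alpha_j=64\cdot2^{-n_j}$ for $0\le j\le d$. Then $\alpha_j\le1$ and $\alpha_{j-1}=\alpha_j^2/64$. We show by induction that $\mathrm{Solve}_j$ minimizes $f$ over the first $j$ coordinates in $[-R,R]$ to within $LR^2\alpha_j$. This is trivial for $j=0$.

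Fix $x_{>j}$. Let $h(s)$ be the minimum over the first $j-1$ coordinates when $x_j=s$. The function $h$ is convex and $2LR$-Lipschitz on $[-R,R]$. If $y$ attains $h(s)$, then $\partial_jf(y)$ is a subgradient of $h$ at $s$. By (9) and the induction hypothesis, the derivative whose sign is observed differs from this subgradient by at most $LR\sqrt{2\alpha_{j-1}}$. Therefore each $s'\in[-R,R]$ on the discarded side of a midpoint $s$ satisfies
$$h(s')\ge h(s)-3LR^2\sqrt{\alpha_{j-1}}.$$

A minimizer of $h$ either lies in the final interval or lies on the discarded side of one of its endpoints. In both cases, the final interval contains a point whose value is within $3LR^2\sqrt{\alpha_{j-1}}$ of $\min h$. This interval has length $2R\,2^{-n_j}$ and contains the last midpoint. The error of the returned point is thus at most
$$LR^2\big(\alpha_{j-1}+3\sqrt{\alpha_{j-1}}+4\cdot2^{-n_j}\big)\le LR^2\alpha_j\Big(\frac1{64}+\frac38+\frac1{16}\Big)\le LR^2\alpha_j.$$

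**The gradient at the output.** Let $y$ minimize $f$ over $X$. The optimality conditions and convexity give
$$R\|\nabla f(y)\|_1=\langle\nabla f(y),-y\rangle\le f(0)-f(y)\le\Delta.$$
By (9),
$$\|\nabla f(\hat x)\|_1\le\frac\Delta R+LR\sqrt{2\alpha_d}\le\frac\Delta R+12LR\,2^{-n/2}.$$

The number of queries is $\prod_{j=1}^dn_j=2^{d(d-1)/2}n^d$. For $\Lambda\ge0$, take $R=2\Delta/\varepsilon\ge\sqrt{2\Delta/L}$ and $n=\lceil4\Lambda\rceil+12$. Both terms are then at most $\varepsilon/2$, which gives the bound on $T_d(\Lambda)$. ∎

The last step also justifies the comparison in Remark 3.6. With $R=2\Delta/\varepsilon$, any point within $\varepsilon^2/(8L)$ of $\min_Xf$ has gradient norm at most $\varepsilon$. The center-of-gravity method finds one with $O(d(\Lambda+1))$ value and gradient queries.
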